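# Robustness Certificates for Unlabeled Graphs: A Percolation Threshold for Sparsity-Aware Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparsity-aware smoothing certificate is tight over all classifiers, and its radius does not grow with the graph. Its worst-case classifier, however, reads node indices, which a Graph Neural Network (GNN) cannot do. We study the tight certificate over all permutation-invariant classifiers, with no restriction on depth, precision or expressivity. For random $n$-node graphs with bounded degrees we prove a sharp dichotomy. If edges are retained with a probability below the percolation threshold, a sufficiently confident prediction is certified against $n^{\Omega(1)}$ edge deletions. Above the threshold the optimal radius is bounded. For regular graphs and deletion noise we determine the exponent exactly. It equals $1/2$ up to a second, explicit threshold and then falls to zero. We also give a finite-size certificate for arbitrary graphs that covers additions and node classification. The noise, the model and the sampling procedure are unchanged.

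## 1. Introduction

Randomized smoothing (Cohen et al., 2019; Lee et al., 2019) certifies a model from its votes on noisy inputs. Bojchevski et al. (2020) adapted it to graphs by deleting edges often and inserting them rarely. Their certificate depends only on the noise and the vote probability. A graph with a million edges is therefore certified against the same handful of edits as a graph with a hundred. They identify as a main limitation that no property of the model is used.

One property is shared by message-passing networks, higher-order networks and graph transformers: invariance under renaming the nodes. Schuchardt & Günnemann (2022) asked how much invariance can strengthen smoothing. They derived tight certificates for translations and rotations of point clouds. For permutations, the known guarantees close the black-box region under the group (see also Schuchardt et al., 2023), which does not increase the number of certified deletions.

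We show that the value of permutation invariance is governed by percolation. Our contributions are:

1. **A certificate for every graph.** The black-box analysis pays for each edit that survives the noise. Ours pays a vanishing price for an edit that survives inside a small tree (Theorem 1).
2. **A sharp threshold.** On sparse random graphs the optimal deletion radius is polynomial below the percolation threshold and bounded above it (Theorem 2).
3. **The exact exponent.** On regular graphs we obtain matching certificates and attacks (Theorem 3).

The key observation is that an invariant classifier must recognize an edit from the shape of its surroundings. Below the threshold, the retained edges form small trees that could have come from anywhere in the graph. Above it, they contain a core that fits into the clean graph in essentially one way.

## 2. Background and Preliminaries

Graphs are simple and undirected, with node set $[n]$. We write $|K|$ for the number of nodes of a graph $K$, and "whp" for probability $1-o(1)$ as $n\to\infty$. Constants $C$ may depend on fixed parameters but not on $n$. All proofs are in Appendix A.

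### 2.1 Percolation View of the Smoothing Scheme

The scheme $\phi$ of Bojchevski et al. deletes each edge with probability $p_-$ and inserts each non-edge with probability $p_+$. Assume $p_->0$ and $p_++p_-<1$, and define $s\in(0,1)$ by $(1-s)(1-p_+)=p_-$. Then
$$\phi(G)=G_s\cup R,$$
where $G_s$ keeps each edge of $G$ independently with probability $s$, and $R$ independently contains each pair with probability $p_+$. We call the edges of $G_s$ *open* and its components *clusters*. We fix $s$. The noise preserves sparsity when $p_+=c/n$.

### 2.2 The Tight Certificate

Let $\mathcal H$ be the set of all, possibly random, classifiers whose output law depends only on the isomorphism class $[G]$ of the input. Any model can be placed in $\mathcal H$ by shuffling the nodes before evaluating it. For a class $y$ and a confidence $p\in(1/2,1)$, define
$$\rho_{G,\tilde G}(p)=\min\big\{\Pr(h(\phi(\tilde G))=y):\ h\in\mathcal H,\ \Pr(h(\phi(G))=y)\ge p\big\}.$$
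If $\rho_{G,\tilde G}(p)>1/2$, the smoothed prediction at $\tilde G$ is $y$. In terms of total variation distance,
$$\rho_{G,\tilde G}(p)\ge p-\mathrm{TV}\big([\phi(G)],[\phi(\tilde G)]\big).\tag{1}$$

## 3. Threat Model

The adversary knows $G$ and has a global budget of edge edits. Let $r_d^*(G,p)$ be the largest $r$ such that $\rho_{G,\tilde G}(p)>1/2$ whenever $\tilde G$ arises from $G$ by at most $r$ deletions. Define $r_a^*(G,p)$ likewise for additions. For two classes, these are the best radii that follow from invariance and confidence.

For comparison, when $p_+\to0$ the black-box conditions tend to
$$(1-s)^{r_d}>2(1-p)\qquad\text{and}\qquad p(1-s)^{r_a}>1/2 .$$
Both radii are independent of $n$, and have order $1/s$ for small $s$.

## 4. Invariance-Aware Certificate

In this section nodes may carry unperturbed attributes, which isomorphisms must preserve. Declare any nonempty set of attribute values *common*. Let $\Gamma=G\cup\tilde G$ have maximum degree $\Delta$.

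A cluster of $\Gamma_s$ is *edited* if it contains a pair on which $G$ and $\tilde G$ disagree. It is *exposed* if it contains a cycle or a node whose attribute is not common. Let $m$ be the minimum, over common values, of the number of isolated nodes of $\Gamma_s$ with that value. Set $w(K)=1$ if $K$ is exposed or $m=0$, and otherwise
$$w(K)=\Big[\frac{|K|}{m}\Big(1+\frac{\Delta}{mp_+}\Big)^{|K|}\Big]^{1/2}.$$

**Theorem 1.** *For all graphs $G,\tilde G$ and all $p_+>0$,*
$$\rho_{G,\tilde G}(p)\ge p-\mathbb E\min\Big\{1,\sum_{K\text{ edited}}w(K)\Big\}.$$

**Corollary 1.** *Fix $\Delta$ with $s(\Delta-1)<1$. Suppose $p_+\ge c/n$ with $c>0$, and each common value occurs at $\Omega(n)$ nodes. There is $a>0$ such that for any $r$ edits,*
$$\rho_{G,\tilde G}(p)\ge p-\Pr(\text{some edited cluster is exposed})-Crn^{-a}.$$

**No access to the model.** The loss in Theorem 1 is an expectation over percolation alone. Setting $w\equiv1$ recovers the usual coupling bound.

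**Node classification.** Give the target node an attribute of its own. In the setting of Corollary 1, an edit then matters only if it survives in the target's cluster or in another exposed cluster. This holds for every equivariant model, including one with global attention.

## 5. The Tight Radius on Sparse Random Graphs

From now on there are no attributes.

### 5.1 A Sharp Threshold

Let $G$ be uniform among graphs with a prescribed degree sequence in $\{1,\dots,d\}$. Suppose the empirical degree law converges to that of a variable $D$, and that the percolation threshold $s_c=\mathbb ED/\mathbb E[D(D-1)]$ is less than one.

**Theorem 2.** *Let $p_+=c/n$.*

*(a) Suppose $s<s_c$ and $c>0$. There is $a>0$ such that for every $\eta>0$ and every fixed $p$ sufficiently close to $1$, we have $r_d^*(G,p)\ge n^a$ with probability at least $1-\eta-o(1)$.*

*(b) Suppose $s>s_c$ and $c\ge0$. For every $p<1$ there is a constant $r_0$ such that $r_d^*(G,p)\le r_0$ whp.*

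**Independence of the insertion rate.** The threshold concerns the retained edges only. In (a) the noisy graph may have a giant component. In (b) inserted edges may outnumber true ones by any constant factor.

**The role of $\eta$.** A random graph has a few short cycles, whose removal is visible. The confidence must absorb them, but it need not grow with $n$.

### 5.2 The Exact Exponent

Let $G$ be $d$-regular with $d\ge3$, and let $s<s_c=1/(d-1)$. The convex function $\psi(x)=1-s+sx^{d-1}$ has a unique fixed point $\zeta>1$. Put
$$\theta^*=\frac{\ln\zeta}{\ln\frac1{1-s}},\qquad \gamma=\min\Big\{\frac12,\ \frac{\theta^*}{1+\theta^*}\Big\}.$$

**Theorem 3.** *Let $G$ be a random $d$-regular graph and $p_+=c/n$ with $c\ge0$. For every $\eta>0$ there is $p_0<1$ such that, for all fixed $p\in(p_0,1)$ and $\epsilon>0$, the following hold with probability at least $1-\eta-o(1)$.*

*(a) $n^{\gamma-\epsilon}\le r_d^*(G,p)\le C\sqrt n$.*

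*(b) If $(2-s)(1-s)^{d-2}>1$, then $r_d^*(G,p)=\Theta(\sqrt n)$.*

*(c) If $c=0$, then $r_d^*(G,p)\le n^{\gamma+\epsilon}$.*

For cubic graphs and deletion noise this gives:

| Retention probability | Black-box radius | Tight invariant radius |
|---|---|---|
| $s<(3-\sqrt5)/2$ | $O(1)$ | $\Theta(\sqrt n)$ |
| $(3-\sqrt5)/2\le s<1/2$ | $O(1)$ | $n^{1-\ln(1-s)/\ln s+o(1)}$ |
| $s>1/2$ | $O(1)$ | $O(1)$ |

**Three worst-case classifiers.** In the first regime it is optimal, up to constants, to count edges. In the second, the attacker cuts out small balls and the classifier counts trees with unusually many nodes in their last level. In the third, the classifier aligns its input with the clean graph.

### 5.3 Additions

An attacker who adds edges can create cycles. The radius then stays bounded, but its order improves from $1/s$ to $1/s^2$.

**Proposition 1.** *Let $G$ be $d$-regular with girth tending to infinity. Let $s\le1/(2(d-1))$ and $p_+=c/n$ with $c>0$. For large $n$,*
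$$\lfloor a/s^2\rfloor\le r_a^*(G,p)\le2\lceil10/s^2\rceil,$$
*where $a>0$ depends only on $p$.*

## 6. Related Work

Smoothing certificates for arbitrary GNNs (Bojchevski et al., 2020; Gao et al., 2020; Schuchardt et al., 2023) and partition-based certificates (Xia et al., 2024) have radii independent of $n$ for fixed parameters. Scholten et al. (2022) use the receptive fields of message passing to certify against feature attacks. We assume no receptive field. The formulation in Section 2.2 follows Schuchardt & Günnemann (2022).

Hiding a record among exchangeable ones is the idea behind privacy amplification by shuffling (Balle et al., 2019; Feldman et al., 2021). Imola et al. (2022) apply it to reports about a graph. Clusters, unlike reports, are dependent and compete for nodes. The recursion in Appendix A.4 handles this dependence.

Ganassali et al. (2021) permute small trees to rule out partial alignment of correlated Erdős–Rényi graphs. A certificate additionally needs quantitative bounds for adversarially chosen edges. Our proof of Theorem 2(b) adapts the dense-subgraph approach to alignment of Ding & Du (2023).

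We also use three familiar tools: second moments for planted trees (see Massoulié et al., 2019), smoothing a count through an embedded binomial (see Röllin & Ross, 2015), and planting a recognizable subgraph (Backstrom et al., 2007).

## 7. Conclusion

On sparse random graphs, permutation invariance raises the certified deletion radius from a constant to a power of $n$ below the percolation threshold, and leaves it bounded above. On regular graphs under deletion noise, the optimal power has a closed form.

## A. Proofs

### A.1 The General Certificate

*Proof (Theorem 1).* Couple $G_s=\Gamma_s\cap G$ and $\tilde G_s=\Gamma_s\cap\tilde G$, and fix $\Gamma_s$. Pass from $G_s$ to $\tilde G_s$ one edited cluster at a time. We show that the step for $K$ changes the law of the noisy isomorphism class by at most $w(K)$. Averaging over $\Gamma_s$ and using (1) then proves the theorem.

We may assume that $K$ is unexposed and $k=|K|\le m$. Let $F$ be the edge set of either of the two versions of $K$. It suffices to show that erasing $F$ costs at most $w(K)/2$.

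Let $V'$ consist of the nodes of $K$ and the isolated nodes of $\Gamma_s$. No retained edge leaves $V'$. Applying a uniform attribute-preserving permutation $\sigma$ of $V'$ to $F$ therefore preserves the law of the noisy isomorphism class. So the cost is at most $\mathrm{TV}(R\cup\sigma F,R)\le\frac12\sqrt{\chi^2}$.

The likelihood ratio of these two laws at $H$ is $p_+^{-|F|}\Pr_\sigma(\sigma F\subseteq H)$. Hence
$$1+\chi^2=\mathbb E\,p_+^{-|F\cap\sigma F|}\le\sum_{J\subseteq F}p_+^{-|J|}\Pr(J\subseteq\sigma F).$$
A nonempty edge set $J$ forms a forest with $j\ge1$ components and $|J|+j$ nodes. It has at most $k^j\Delta^{|J|}$ embeddings into $F$. Each agrees with $\sigma^{-1}$ with probability at most $m^{-|J|-j}$. Summing gives $\chi^2\le(k/m)(1+\Delta/(mp_+))^k=w(K)^2$. $\square$

*Proof (Corollary 1).* Each node is isolated with probability at least $(1-s)^\Delta$, and these events are independent for non-adjacent nodes. By Chebyshev's inequality, $m=\Omega(n)$ except with probability $O(1/n)$. Then $w(K)\le n^{-1/4}$ for unexposed clusters with $|K|\le\epsilon\ln n$, if $\epsilon$ is small. By comparison with a subcritical branching process, a given edited pair lies in a larger cluster with probability $n^{-\Omega(1)}$. $\square$

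### A.2 Below the Threshold

The graph of Section 5.1 is the configuration model conditioned on being simple, an event of probability bounded away from zero (Bollobás, 1980). We use three standard facts.

**(F1)** Every edge set $F$ satisfies $\Pr(F\subseteq G)\le C(C/n)^{|F|}$. Indeed, with $2M\ge n$ half-edges, the configuration probability is at most $d^{2|F|}/\prod_{i<|F|}(2M-2i-1)\le(ed^2/M)^{|F|}$.

**(F2)** If $s>s_c$, then whp $G_s$ has a cluster with $\Omega(n)$ nodes. If $s<s_c$, then whp every cluster has $O(\ln n)$ nodes and at most one cycle. This is the theorem of Molloy & Reed (1995) applied to the percolated model, which is again a configuration model given its degrees (Fountoulakis, 2007; see also Janson, 2009).

**(F3)** For $k,j=O(\ln n)$, the expected number of $k$-cycles with an attached path of length $j\ge0$ is at most $C(1/s_c+o(1))^{k+j}$. This follows by counting pairings of half-edges.

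**Lemma 1.** *Fix $d\ge2$, $q<1$ and $\epsilon>0$. There are $a,b>0$ with the following property. In a forest with at most $t$ nodes and degrees at most $d$, keep each edge independently with probability $q$. With probability at least $1-e^{-at}$, at most $\epsilon t$ nodes lie in components with more than $b$ nodes.*

*Proof.* Root each tree, choose $h$ with $q^h\le\epsilon/4$, and set $b=2d^h$. Let $X$ count the nodes joined to their $h$-th ancestor by kept edges. Then $\mathbb EX\le\epsilon t/4$, and one edge changes $X$ by at most $d^h$. McDiarmid's inequality gives $X\le\epsilon t/2$ with the stated probability. In a component with more than $b$ nodes, at least half of the nodes are counted by $X$. $\square$

**Lemma 2.** *Let $s<s_c$ and $\eta>0$. There is a constant $M$ such that, with probability at least $1-\eta-o(1)$, the graph $G$ has a node set $X$ for which each of these events has probability at most $1/20$:*

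- *$(G-X)_s$ contains a cycle;*
- *the union $Y$ of the clusters of $G_s$ meeting $X$ has more than $M$ nodes.*

*Proof.* Let $X$ be the set of nodes on cycles of length at most $\ell$, and take probabilities over both $G$ and the percolation. By (F2) and (F3), an open cycle longer than $\ell$ has arbitrarily small probability when $\ell$ is a large constant.

Fix such an $\ell$. Then $\mathbb E|X|=O(1)$. By (F3), for a large constant $j$ it is also arbitrarily unlikely that an open path of length $j$ leaves $X$ without returning. In the absence of such a path, $|Y|\le|X|d^j$. Markov's inequality gives the claim. $\square$

Fix such a $G$ and a spanning subgraph $\tilde G$. By monotonicity, both bounds also hold for $\tilde G$. Let $Y_0$ be a possible value of $Y$ under $\tilde G$, with node set $U$ of size at most $M$. Define
$$\delta(Y_0)=\mathrm{TV}\big([Y_0\cup(G-U)_s\cup R],\ [Y_0\cup(\tilde G-U)_s\cup R]\big).$$
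The event $Y=Y_0$ depends only on the edges touching $U$. Its probability under $\tilde G$ is at most $(1-s)^{-dM}$ times its probability under $G$. Conditioning on $Y$ therefore gives
$$1-\rho_{G,\tilde G}(p)\le\tfrac1{20}+(1-s)^{-dM}(1-p)+\max_{Y_0}\delta(Y_0).\tag{2}$$
Choose $p_0$ so that the middle term is at most $1/10$ for $p>p_0$.

*Proof (Theorem 2(a)).* The proof of Theorem 1 holds for each fixed percolation outcome, so it bounds $\delta(Y_0)$ with $Y_0$ left untouched. An edited cluster is exposed with probability at most $1/20$. As in Corollary 1, whp every unexposed cluster with at most $\epsilon\ln n$ nodes has $w\le n^{-1/4}$.

To control larger clusters, fix $s'\in(s,s_c)$ and obtain $G_s$ by thinning $G_{s'}$. By (F2), for all but a vanishing fraction of graphs $G$, whp every cluster of $G_{s'}$ is a tree on $O(\ln n)$ nodes plus at most one edge. On this event, Lemma 1 shows that a given deleted edge lies in a cluster of $G_s$ larger than $\epsilon\ln n$ with probability $n^{-\Omega(1)}$.

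Thus $\delta(Y_0)\le1/20+o(1)+rn^{-\Omega(1)}$, uniformly over attacks with $r$ deletions. Apply (2). $\square$

### A.3 Above the Threshold

Call a graph *$\epsilon$-balanced* if every subset $U$ of its nodes touches at least $(1+\epsilon)|U|$ of its edges.

**Lemma 3.** *Whp, every embedding of every $\epsilon$-balanced subgraph of $G$ into $G\cup R$ moves $O(n/\ln n)$ nodes.*

*Proof.* Fix an injection $\sigma:S\to[n]$. Put $\alpha(u)=1-1/\ell$ if $u$ lies on a cycle of $\sigma$ of length $\ell\ge1$, and $\alpha(u)=1$ otherwise. Let $\mu=\sum_{u\in S}\alpha(u)$, which equals $|S|$ minus the number of cycles. At most $2\mu$ nodes are moved.

There are at most $4^nn^\mu$ injections with a given $\mu$. To specify one, choose $S$, one node on each cycle, and the images of the other $\mu$ nodes.

Let $J$ be the edge set of a balanced graph on $S$, with $|J|\le dn$. The map $e\mapsto\sigma e$ on $J$ splits $J\cup\sigma J$ into paths and cycles of pairs, which we call chains. A cyclic chain is *antipodal* if one traversal swaps the endpoints of a pair. In that case one endpoint determines the other, so at most $n$ pairs can occur in antipodal chains.

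Let $t$ be the number of non-antipodal chains. Consider the contribution of each edge $uv\in J$ to $|J\cup\sigma J|-t$, spread evenly within its chain. In a path or an antipodal cycle it is $1$. In any other cycle, of length $j$, it is $1-1/j$, and the cycle lengths of $u$ and $v$ divide $j$. Therefore
$$|J\cup\sigma J|-t\ \ge\sum_{uv\in J}\max\{\alpha(u),\alpha(v)\}\ \ge(1+\epsilon)\mu .$$
The last step applies balancedness to the sets $\{\alpha>x\}$ and integrates over $x\in[0,1]$.

The set $J$ is determined by the first pairs of its $t$ non-antipodal chains, their numbers of edges in $J$, and its antipodal pairs. This leaves at most $\binom{n^2}{t}2^{dn}2^n\le C^nn^t$ choices.

The bound (F1) also holds for $G\cup R$. So the expected number of pairs $(\sigma,J)$ with a given $\mu$ and $J\cup\sigma J\subseteq G\cup R$ is at most $C^nn^{-\epsilon\mu}$. The sum over $\mu\ge C'n/\ln n$ tends to zero for large $C'$. $\square$

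*Proof (Theorem 2(b)).* We first find a large balanced subgraph. Fix $s'\in(s_c,s)$, take a spanning forest of $G_s$, and thin $G_s$ to $G_{s'}$. By (F2), whp $G_{s'}$ has a cluster with at least $\beta n$ nodes, for some $\beta>0$. By Lemma 1, this cluster contains at least $\beta n/(2b)$ pieces of the thinned forest, which must be joined by non-forest edges.

The cluster of $G_s$ containing it thus has at least $\beta n/(2b)-2$ more edges than nodes. Set $\epsilon=\beta/(5b)$ and choose $S$ to maximize $|E(G_s[S])|-(1+\epsilon)|S|$. Then $G_s[S]$ has at least $\epsilon n$ edges, and it is $\epsilon$-balanced by maximality.

For an input $H$, consider the $\epsilon$-balanced subgraphs of $G$ that embed into $H$. Let $\hat E(H)$ be the edge set of one with the most edges, breaking ties in a fixed order. This depends only on $[H]$. For $H=\phi(G)$, whp $|\hat E|\ge\epsilon n$. By Lemma 3 and $\mathbb E|E(R)\cap E(G)|=O(1)$, whp $|\hat E\setminus E(G_s)|=o(n)$. Fix a $G$ for which both hold with conditional probability $1-o(1)$; whp $G$ is such a graph.

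Let $A$ consist of $r$ independent uniform edges of $G$. Let $h$ output $y$ exactly when $\hat E(H)$ meets $A$. Averaged over $A$,
$$\Pr(h(\phi(G))\ne y)\le(1-2\epsilon/d)^r+o(1).$$
The law of $\phi(G-A)$ is that of $\phi(G)$ conditioned on no edge of $A$ being open. Hence, again on average,
$$\Pr(h(\phi(G-A))=y)\le(1-s)^{-r}\Pr\big(A\text{ meets }\hat E\setminus E(G_s)\big)=o(1).$$
For a large constant $r$, some $A$ makes the sum of these two probabilities less than $1-p$. Then $\rho_{G,G-A}(p)<1/2$. $\square$

### A.4 The Certificate for Regular Graphs

Let $h_n=\lceil(\ln\ln n)^2\rceil$. Whp every induced ball of radius $h_n$ in a random regular graph contains at most one cycle (Lubetzky & Sly, 2010, Lemma 2.1). By (F3), whp at most $\sqrt n$ of these balls contain a cycle. Fix a $d$-regular $G$ with both properties.

Fix $\theta\in(0,1]$ with $\theta<\theta^*$. Put $\delta_n=n^{-\theta/(1+\theta)}$ and $\Lambda=\lceil(\ln n)^2\rceil$. Throughout, $B$ is a spanning subgraph of $G$ missing at most $4\sqrt n$ edges, and $K_u$ is the cluster of $u$ in $B_s$. For an unlabeled tree $T$ with degrees at most $d$, define:

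- $\nu(T)=\Pr(K_u\cong T)$;
- $\pi(T)$, the same probability in the infinite $d$-regular tree;
- $L_T$, the number of copies of $T$ through a given node of that infinite tree;
- $N(T)$, the expected number of clusters of $B_s$ isomorphic to $T$.

Thus $\pi(T)=L_T\omega_T$, where $\omega_T=s^{|T|-1}(1-s)^{(d-2)|T|+2}$.

**Lemma 4.** *Uniformly in $B$ and $u$, the size $|K_u|$ has an exponential tail, and*
$$\sum_{|T|\le\Lambda}\nu(T)\Big(\frac{|T|\,\nu(T)}{N(T)}\Big)^\theta\le Cn^{-\theta}.$$

*Proof.* Let $x=(1-s)^{-\theta}\in(1,\zeta)$. Since $\psi(x)<x$, some $\lambda>1$ satisfies $1-s+s\lambda x^{d-1}\le x$. Explore $K_u$ by revealing one incident edge at a time. If $o_t$ of the first $t$ edges are open, then $\lambda^{o_t}x^{d+(d-1)o_t-t}$ is a supermartingale. Let $J$ be the final exponent of $x$. It is nonnegative because degrees are at most $d$. Optional stopping gives
$$\mathbb E\big[\lambda^{|K_u|-1}x^J\big]\le x^d,\tag{3}$$
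which proves the tail bound.

Each subtree $K\cong T$ through $u$ satisfies $\Pr(K_u=K)=\omega_T(1-s)^{-J(K)}$. Lifting to the universal cover shows that there are at most $L_T$ such subtrees. By Jensen's inequality,
$$\frac{\nu(T)^{1+\theta}}{\pi(T)^\theta}\le\omega_T\sum_{K\cong T}(1-s)^{-(1+\theta)J(K)}=\mathbb E[x^J;\,K_u\cong T].$$
With (3), this yields $\sum_T|T|^{2\theta}\nu(T)^{1+\theta}\pi(T)^{-\theta}\le C$. It remains to show that $N(T)\ge n\pi(T)/(2|T|)$ for $|T|\le\Lambda$.

There are $nL_T|\mathrm{Aut}\,T|/|T|$ locally injective homomorphisms $T\to G$. A uniform one maps each path to a non-backtracking walk with a uniform start. Suppose the $h_n$-ball of the start is a tree. Then the walk cannot return within $h_n$ steps. A return at any given later time forces its last $h_n$ steps, and so has probability at most $2^{-h_n}$.

Consequently, the map is non-injective or uses a missing edge with probability at most $\Lambda^2(n^{-1/2}+2^{-h_n})+C\Lambda n^{-1/2}=o(1)$. So $B$ contains at least $nL_T/(2|T|)$ copies of $T$. Each is a cluster with probability at least $\omega_T$. $\square$

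**Lemma 5.** *Let $0\le z(T)\le\nu(T)/N(T)$. Let $W$ be the sum of $z(K)$ over the tree clusters $K$ of $B_s$ with $|K|\le\Lambda$. Then $\mathbb E|W-\mathbb EW|\le C\delta_n$.*

*Proof.* Consider the events that two distinct subtrees $K,K'$ are clusters. They are incompatible if the subtrees overlap, and independent if the subtrees are disjoint and non-adjacent. A cluster $K$ is adjacent to at most $d|K|$ others. Using $2z(K)z(K')\le z(K)^2+z(K')^2$, the contribution of any set of types to $W$ has variance at most
$$\sum_TN(T)z(T)^2(1+d|T|)\le2d\sum_T\nu(T)\xi(T),\qquad \xi(T)=\frac{|T|\,\nu(T)}{N(T)},$$
where the sums run over those types.

Note that $n^{-\theta}=\delta_n^{1+\theta}$. By Lemma 4, the types with $\xi\le\delta_n$ contribute variance at most $C\delta_n^{1-\theta}n^{-\theta}=C\delta_n^2$. The other types contribute mean at most $C\delta_n^{-\theta}n^{-\theta}=C\delta_n$. $\square$

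Let $\Psi(H)$ be the unlabeled forest obtained by erasing all edges of the cyclic components of $H$. Write $Z_B$ for the law of $\Psi(B_s)$, and $Z_B[g]$ for this law weighted by a random variable $g$. Norms below are $\ell_1$ norms.

**Lemma 6.** *If $B$ misses at most $2\sqrt n$ edges, then $\|Z_B-Z_{B-e}\|\le C\delta_n$ for every edge $e$ of $B$.*

*Proof.* Let $\kappa(t)$ be the maximum of this distance over all $e$ and all $B$ missing at most $t$ edges. We prove that for $t\le3\sqrt n$,
$$\kappa(t)\le C\delta_n+\tfrac12\kappa',\qquad\text{where }\kappa'=\kappa(t+2d\Lambda).\tag{4}$$
Since $\kappa\le2$, iterating (4) $\lceil\log_2n\rceil$ times from $t=2\sqrt n$ proves the lemma.

Write $B\langle U\rangle$ for $B$ with all edges touching $U$ deleted. We repeatedly use that disjoint union with a fixed forest is injective on isomorphism classes, and hence preserves norms.

*Step 1: forgetting one cluster.* Suppose $B$ misses at most $t+d\Lambda$ edges, and $g=g(K_u)\in[0,1]$. We claim that
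$$\|Z_B[g]-(\mathbb Eg)Z_B\|\le C\delta_n+2d\kappa'\,\mathbb E[g\,|K_u|].\tag{5}$$

Clusters larger than $\Lambda$ contribute at most $1/n$. If $K_u$ is cyclic with node set $U$ and $|U|\le\Lambda$, the conditional law of $\Psi(B_s)$ is $Z_{B\langle U\rangle}$. This is within $d|U|\kappa'$ of $Z_B$.

For trees, apply Lemma 5 with $z(T)=\mathbb E[g;K_u\cong T]/N(T)$. Both $Z_B[W]$ and the remaining part of $Z_B[g]$ are mixtures of the laws of
$$T\sqcup\Psi((B-U)_s),\qquad |U|=|T|,$$
and they give each $T$ the same total weight. Changing $U$ to $U'$ changes such a law by $\|Z_{B\langle U\rangle}-Z_{B\langle U'\rangle}\|\le2d|T|\kappa'$. Finally,
$$\|Z_B[W]-(\mathbb EW)Z_B\|\le\mathbb E|W-\mathbb EW|\le C\delta_n .$$
This proves (5).

Now let $B$ miss at most $t$ edges, and let $e=uv$ and $B'=B-e$. For a constant $b$, let $\tau$ be the supremum of $\mathbb E[|K_w|;\,|K_w|>b]$ over all nodes $w$ and all subgraphs under consideration. By Lemma 4 we can choose $b$ with $(8d+2)\tau\le1/2$.

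Let $\mathcal E$ be the event that the cluster of $u$ or of $v$ in $B'_s$ has more than $b$ nodes. With $Z^+$ the law of $\Psi(B'_s+e)$, we have
$$Z_B-Z_{B'}=s(Z^+-Z_{B'}).$$

*Step 2: small clusters.* On $\mathcal E^c$, condition on the clusters of $u$ and $v$, and let $U$ be their combined node set. We must compare $F\sqcup\Psi((B-U)_s)$ for two forests $F$ on $|U|\le2b$ nodes. Passing through the empty forest, it suffices to treat forests that differ in one edge $a$ of one tree $T$.

The graph $B-U$ contains $\Omega(n)$ disjoint, mutually non-adjacent, induced copies of $T$. Reveal all edges except their copies of $a$. Call a copy active if its other edges are open and its boundary edges are not. Except with exponentially small probability, there are $Q=\Omega(n)$ active copies.

Given the revealed edges, the two outcomes are the same function of $\mathrm{Bin}(Q,s)$ and of $1+\mathrm{Bin}(Q,s)$, respectively. These laws are at distance $O(Q^{-1/2})$. Hence
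$$\|Z^+[1_{\mathcal E^c}]-Z_{B'}[1_{\mathcal E^c}]\|\le C/\sqrt n\le C\delta_n .$$

*Step 3: large clusters.* The indicator of $\mathcal E\cap\{e\text{ open}\}$ is a function of the cluster of $u$ in $B_s$. It vanishes unless that cluster has more than $b$ nodes. By (5),
$$\|sZ^+[1_{\mathcal E}]-s\Pr(\mathcal E)Z_B\|\le C\delta_n+2d\tau\kappa'.$$

In $B'$, first replace $1_{\mathcal E}$ by $g=\Pr(\mathcal E\mid K_u)$. This changes nothing if $|K_u|>b$ or $v\in K_u$. Otherwise, condition on $K_u$ and apply (5) at $v$ in $B'\langle V(K_u)\rangle$. The replacement costs at most $C\delta_n+2d\tau\kappa'$.

When $|K_u|\le b$ we have $g\le\tau/b$, so $\mathbb E[g\,|K_u|]\le2\tau$. Applying (5) at $u$ now gives
$$\|Z_{B'}[1_{\mathcal E}]-\Pr(\mathcal E)Z_{B'}\|\le C\delta_n+6d\tau\kappa'.$$

Combining Steps 2 and 3 with $\Pr(\mathcal E)\le2\tau$ yields
$$\|Z_B-Z_{B'}\|\le C\delta_n+8d\tau\kappa'+2\tau\|Z_B-Z_{B'}\|\le C\delta_n+\kappa'/2,$$
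which is (4). $\square$

*Proof (Theorem 3, lower bounds).* Let $r\le\sqrt n$. In (2), each of $(G-U)_s$ and $(\tilde G-U)_s$ is a forest except with probability $1/20$. Adding the exchangeable graph $R$ cannot increase the distance between laws of isomorphism classes. Lemma 6 therefore gives $\delta(Y_0)\le1/10+Cr\delta_n$.

By (2), $r_d^*\ge n^{\theta/(1+\theta)}/C$. For (a), let $\theta$ approach $\min\{1,\theta^*\}$. The hypothesis of (b) is equivalent to $\psi(\frac1{1-s})<\frac1{1-s}$, that is, to $\theta^*>1$. In that case take $\theta=1$. $\square$

### A.5 Matching Attacks

*Proof (Theorem 3, upper bounds).* The number of edges of the noisy graph has variance $O(n)$. Deleting $r$ edges lowers its mean by $rs(1-p_+)$. Thresholding the edge count therefore gives $r_d^*\le C\sqrt n$.

It remains to treat $p_+=0$ and $\theta^*<1$. Set
$$k=\Big\lceil\frac{\ln n}{(1+\theta^*)\ln\frac1{1-s}}\Big\rceil,\quad\text{so that}\quad n(1-s)^k\le n^\gamma,\quad\zeta^{-k}=\Theta(n^{-\gamma}).$$
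Let $q_h$ be the probability that, in the infinite regular tree, at least $k/(d-1)$ nodes at depth $h$ are joined to the root by open paths. We claim that for each $x>\zeta$, some $h=O(\ln k)$ satisfies $q_h\ge x^{-k}/C$.

Consider a branch consisting of one edge and the $i-1$ levels below it. Let $J_i$ be $d-1$ times the number of last-level nodes joined to its top by open paths. The generating function of $J_i$ is the $i$-fold iterate of $\psi$. At any $x'\in(\zeta,x)$ these iterates tend to infinity. Since $\sum_j(x'/x)^j<\infty$, there are constants $i,j\ge1$ with $\Pr(J_i=j)\ge s^{-4}x^{-j}$.

Put $t=\lceil k/j\rceil$. Require a fixed complete binary subtree of depth $\lceil\log_2t\rceil$ at the root to be open. It has at most $4t$ edges. Below each of $t$ of its leaves, require one branch to have $J_i=j$. For $h=\lceil\log_2t\rceil+i$ this gives
$$q_h\ge s^{4t}(s^{-4}x^{-j})^t\ge x^{-k-j},$$
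proving the claim. Choose $x$ close enough to $\zeta$ that $q_h\ge n^{-\gamma-\epsilon/4}$ for large $n$.

Call a node *marked* if its component, rooted at that node, is a tree of depth $h$ with at least $k/(d-1)$ nodes in its last level. The number of marked nodes is permutation invariant.

In the infinite tree the root is marked with probability at most $q_h(1-s)^k$, since at least $k$ further edges must fail to be open. In $G$, each candidate cluster lifts to a distinct subtree of the infinite tree. It has at most one chord, because $h\le h_n$. So the expected number of marked nodes in $G_s$ is at most $nq_h(1-s)^{k-1}\le Cn^\gamma q_h$.

The attacker chooses $M'=\lceil n^{\gamma+\epsilon/2}\rceil$ disjoint tree balls of radius $h$ and deletes all edges leaving them. Each ball has polylogarithmic size, so for small $\epsilon$ this is possible and uses fewer than $n^{\gamma+\epsilon}$ deletions. The centers are now marked independently with probability $q_h$.

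Since $M'q_h\to\infty$ and $n^\gamma=o(M')$, thresholding the number of marked nodes at $M'q_h/2$ distinguishes the two noisy graphs whp. $\square$

### A.6 Additions

*Proof (Proposition 1).* Fix $r$ additions. The sizes of the edited clusters are bounded in probability, uniformly over attacks. Because the girth diverges, the loss in Theorem 1 is at most $o(1)$ plus the probability of an open cycle through an added edge.

Non-adjacent nodes are connected in $G_s$ with probability at most $s^2+o(1)$. So cycles with exactly one added edge contribute at most $rs^3+o(1)$.

Let $A$ be the adjacency matrix of the added edges. Let $P_{uv}$ be the sum of $s^{\text{length}}$ over the paths from $u$ to $v$ in $G$, including the trivial path. The matrix $P$ is symmetric with row sums at most $3$. The expected number of open cycles with $j\ge2$ added edges is at most
$$\operatorname{tr}\big((sAP)^j\big)\le\|sAP\|_F^j\le(3s\sqrt{2r})^j .$$
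The total loss is below $p-1/2$ when $rs^2$ is small enough in terms of $p$. This gives the lower bound.

For the upper bound, add a copy of $K_{2,t}$ with $t=\lceil10/s^2\rceil$. With probability greater than $1/2$, three of its two-edge paths survive and form a $K_{2,3}$.

Whp $\phi(G)$ contains no $K_{2,3}$. Indeed, the edges that a copy shares with $G$ form a forest on five nodes, say with $j$ components. There are $O(n^j)$ placements, and each needs $j+1$ edges of $R$. Testing for $K_{2,3}$ therefore gives $\rho<1/2$. $\square$

## B. Limitations

The gains are asymptotic. The constants are large, we report no experiments, and we do not claim an improvement at benchmark sizes. Theorem 1 gains little when short cycles are everywhere or attributes identify the nodes.

Theorems 2 and 3 assume bounded degrees and do not cover the critical point $s=s_c$. When $c>0$ and $\gamma<1/2$, we place the radius between $n^{\gamma-o(1)}$ and $O(\sqrt n)$ but do not determine its exponent.
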